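# Asymptotic Singular Value Distribution of Linear Convolutional Layers: A Short Proof by Random Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-padded convolutional layer acts through a doubly Toeplitz matrix with rectangular blocks. The main theorem of Yi (2020) states that the singular values of such a matrix are asymptotically distributed as those of its generating function. We give a short proof for every integrable generating function by shifting the frequency grid of the circular approximation at random. The resulting random matrix has the Toeplitz matrix as its mean, and its expected singular value distribution equals the claimed limit at every input size. It remains to show that this matrix is close to its mean, and it suffices to check this for a filter with a single tap. The proof needs no moments, Riemann sums, Fejér means or separately established Toeplitz norm inequality. For finite filters it also gives an error bound with a sharp constant.

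## 1 Introduction

The singular values of a layer in a convolutional neural network (CNN) measure how much it amplifies signals and gradients. For circular convolution they can be computed one frequency at a time (Sedghi et al., 2019). With zero padding the matrix is Toeplitz, and the discrete Fourier transform (DFT) no longer block-diagonalizes it. Yi (2020, Theorem 1) showed that the frequency description remains correct in distribution as the input grows. That theorem is stated for a general generating function, although the proof given there treats banded matrices.

The result belongs to a line that starts with Szegő's theorem on eigenvalues (Grenander and Szegő, 1958) and its singular value version by Parter (1986) and Avram (1988). Zamarashkin and Tyrtyshnikov (1997) weakened the hypothesis to integrability. Tilli (1998) covered integrable, rectangular matrix-valued functions of several variables, so the theorem in the generality considered here is due to him.

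The standard proof compares Toeplitz with circulant matrices (Gray, 2006; Garoni and Serra-Capizzano, 2017). A circulant matrix samples the generating function on a fixed grid, and such samples carry no information about a general integrable function. The theorem is therefore proved first for trigonometric polynomials, by Riemann sums. It is then transferred to integrable functions by a Toeplitz trace-norm inequality and a second limit on both sides of the formula. Another short route, for Hermitian matrices, squeezes convex test functions between two inequalities of Berezin (1972), as in Camper and Mitkovski (2024). We ask whether the circular approximation can be chosen so that its distribution is already the limiting one.

A random shift of the grid achieves this. Shifted grids and averages over them are not new. They are known in physics as twist-averaged boundary conditions (Lin et al., 2001). The closest mathematical work is that of Strouse et al. (2017) and Miheisi and O'Loughlin (2024), who prove scalar, one-variable Szegő theorems for truncated Toeplitz operators using Clark unitaries, a generalization of twisted circulant shifts. In that setting, the first identity of our Lemma 1 is a form of Aleksandrov's averaging formula, and we do not claim it. Our observation is that, measured in the trace norm, this averaging gives the whole integrable, rectangular, multilevel theorem at once.

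**Our Contributions**

- We prove the theorem at full strength from two exact identities and a count of boundary pixels. The generating function may be unbounded, and the test function may be any uniformly continuous function.
- Beyond basic linear algebra and integration, we use only the density of trigonometric polynomials in $L^1$ and Mirsky's perturbation inequality, whose short proof is included.
- For finite filters, the same argument gives an explicit and attained $O(1/n)$ error bound.

Notation is collected in Section 5, and the proofs are in Section 6.

## 2 Convolutional Neural Networks

### 2.1 Linear Convolutional Layer

Consider a layer with $s$ input channels, $r$ output channels and pixel set $\Lambda=\{0,\dots,n-1\}^2$. With stride 1 and zero padding, it maps $(x_q)_{q\in\Lambda}$ to
$$
y_p=\sum_{q\in\Lambda}T_{p-q}\,x_q,\qquad p\in\Lambda,
$$
where $T_k\in\mathbb C^{r\times s}$ is the filter tap at offset $k\in\mathbb Z^2$. Its matrix is the block doubly Toeplitz matrix
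$$
T=[T_{p-q}]_{p,q\in\Lambda}\in\mathbb C^{rn^2\times sn^2}.
$$
Listing coordinates by channel instead of by pixel only permutes rows and columns, which leaves the singular values unchanged.

Let $d\mu=(2\pi)^{-2}d\omega_1d\omega_2$ be the uniform probability measure on $[-\pi,\pi)^2$. We call a measurable function $F:[-\pi,\pi)^2\to\mathbb C^{r\times s}$ the *generating function*, and write $T=T(F)$, if
$$
T_k=\int F(\omega)\,e^{-\jmath k\cdot\omega}\,d\mu(\omega),\qquad k\in\mathbb Z^2. \tag{1}
$$
These Lebesgue integrals exist exactly when $F$ is integrable, and we assume nothing more. In particular, infinitely many taps may be nonzero. We extend $F$ periodically to $\mathbb R^2$.

### 2.2 Shifted Circular Approximation

Given $\theta\in[-\pi,\pi)^2$, consider the shifted grid $\omega^{(m)}=\theta+2\pi m/n$, $m\in\Lambda$. The matrix
$$
U=\tfrac1n\big[e^{-\jmath p\cdot\omega^{(m)}}\big]_{p,m\in\Lambda}
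$$
is unitary, since it is the two-dimensional DFT matrix with row $p$ multiplied by $e^{-\jmath p\cdot\theta}$. Define
$$
C=C_\theta(F)=(U\otimes I_r)\;\mathrm{blkdiag}\big(F(\omega^{(m)})\big)_{m\in\Lambda}\;(U\otimes I_s)^{\mathsf H}. \tag{2}
$$
Its blocks are
$$
[C]_{p,q}=\frac1{n^2}\sum_{m\in\Lambda}F(\omega^{(m)})\,e^{-\jmath(p-q)\cdot\omega^{(m)}}. \tag{3}
$$
For a finite filter, $\theta=0$ gives the usual circular convolution. Other shifts multiply the wrapped-around terms by phases.

We now draw $\theta$ from $\mu$ and write $\mathbb E$ for the expectation. For a matrix $X$, put
$$
S_\Phi(X)=\sum_j\Phi(\sigma_j(X)),\qquad \|X\|_*=\sum_j\sigma_j(X).
$$

**Lemma 1.** *Let $F$ be integrable, and let $\Phi$ be continuous on $[0,\infty)$ with at most linear growth. For every $n$,*
$$
\mathbb E\,C=T,\qquad \frac1{n^2}\,\mathbb E\,S_\Phi(C)=\int S_\Phi(F)\,d\mu. \tag{4}
$$

Thus averaging $C$ gives the layer, while averaging the singular value distribution of $C$ gives that of $F$. The next lemma says that $C$ is close to its average.

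**Lemma 2.** *For every integrable $F$,*
$$
\delta_n(F):=\frac1{n^2}\,\mathbb E\,\|C_\theta(F)-T(F)\|_*\longrightarrow0\qquad(n\to\infty).
$$

## 3 Asymptotic Spectral Analysis

### 3.1 Spectral Representation

**Theorem 1.** *Let $F:[-\pi,\pi)^2\to\mathbb C^{r\times s}$ be integrable and let $T=T(F)$. For every uniformly continuous $\Phi$ on $[0,\infty)$, and in particular for every continuous $\Phi$ with compact support in $\mathbb R$,*
$$
\lim_{n\to\infty}\frac1{n^2}\sum_{j=1}^{\min\{r,s\}n^2}\Phi(\sigma_j(T))
=\frac1{(2\pi)^2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\sum_{j=1}^{\min\{r,s\}}\Phi\big(\sigma_j(F(\omega_1,\omega_2))\big)\,d\omega_1d\omega_2 .
$$
*For a convolutional layer with finitely many nonzero taps, the generating function is the spectral density matrix*
$$
F(\omega)=\sum_k T_k\,e^{\jmath k\cdot\omega}. \tag{5}
$$

By Lemma 1, the theorem compares $n^{-2}S_\Phi(\mathbb E\,C)$ with $n^{-2}\,\mathbb E\,S_\Phi(C)$. Lemma 2 is what makes their difference vanish.

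### 3.2 Singular Value Approximation

For finite filters the proof is quantitative. Write $|k|=|k_1|+|k_2|$.

**Theorem 2.** *Let $F$ be the finite sum (5), and put $c=\sum_k|k|\,\|T_k\|_*$. For every $n$ and every $\theta$,*
$$
\sum_j|\sigma_j(T)-\sigma_j(C_\theta(F))|\le c\,n. \tag{6}
$$
*If $\Phi$ is $L$-Lipschitz, then*
$$
\Big|\frac1{n^2}S_\Phi(T)-\int S_\Phi(F)\,d\mu\Big|\le\frac{Lc}{n}. \tag{7}
$$
*There is a filter for which both bounds are attained at every $n$.*

**Remark 1.** Inequality (6) gives the bound in Theorem 2 of Yi (2020) with an explicit constant. Lemma 4 of that paper also follows, because $\|T\|_2\le\mathbb E\|C\|_2\le\operatorname{ess\,sup}_\omega\|F(\omega)\|_2$ by (4) and (2).

## 4 Conclusion

A linear convolutional layer is the mean of circular layers with random boundary phases, and on average these layers have exactly the singular value distribution of the generating function. This reduces the distribution theorem to the fact that a single tap crosses the boundary at only $O(n)$ of the $n^2$ pixels.

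# Appendix

Section 5 fixes notation and recalls one matrix inequality. Section 6 proves the statements of the main text. Section 7 compares the proof with earlier ones and records two extensions.

## 5 Notations and Preliminaries

### 5.1 Notations and Definitions

We write $\jmath$ for the imaginary unit, $X^{\mathsf H}$ for the conjugate transpose and $\otimes$ for the Kronecker product. An $a\times b$ matrix has $\min\{a,b\}$ singular values $\sigma_1\ge\sigma_2\ge\cdots$, zeros included. The eigenvalues $\lambda_j$ of a Hermitian matrix are also listed in decreasing order. The spectral norm is $\|X\|_2=\sigma_1(X)$, and $\|X\|_*$ is the trace norm.

For matrix-valued functions, $\|F\|_{L^1}=\int\|F\|_*\,d\mu$. A trigonometric polynomial is a finite sum $P(\omega)=\sum_kP_ke^{\jmath k\cdot\omega}$ with $P_k\in\mathbb C^{r\times s}$. Such polynomials are dense in $L^1$, by the scalar statement applied to each entry.

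### 5.2 Perturbation of Singular Values

The following inequality holds for arbitrary matrices. We include a known proof by positive and negative parts (compare Li and Mathias, 1999).

**Lemma 3 (Mirsky, 1960).** *For matrices $X,Y$ of the same size, $\sum_j|\sigma_j(X)-\sigma_j(Y)|\le\|X-Y\|_*$.*

*Proof.* For Hermitian $A,B$, split $A-B=D_+-D_-$ into its positive and negative parts. The matrix $Z=A+D_-=B+D_+$ dominates both $A$ and $B$. By the min–max principle, $\lambda_j(Z)\ge\max\{\lambda_j(A),\lambda_j(B)\}$. Hence
$$
\sum_j|\lambda_j(A)-\lambda_j(B)|\le\sum_j\big(2\lambda_j(Z)-\lambda_j(A)-\lambda_j(B)\big)=\operatorname{tr}(D_-+D_+)=\|A-B\|_*. \tag{8}
$$
Now take
$$
A=\begin{bmatrix}0&X\\X^{\mathsf H}&0\end{bmatrix},\qquad B=\begin{bmatrix}0&Y\\Y^{\mathsf H}&0\end{bmatrix}.
$$
The eigenvalues of $A$ are $\pm\sigma_j(X)$, padded with zeros, and likewise for $B$ and $A-B$. So (8) is the claimed inequality multiplied by 2. ∎

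## 6 Proofs of Main Theorems

### 6.1 Proof of Lemmas

*Proof of Lemma 1.* Modulo $2\pi$, each grid point $\omega^{(m)}$ has distribution $\mu$. By (1), each of the $n^2$ summands in (3) therefore has mean $T_{p-q}$, so $\mathbb E\,C=T$.

Since the outer factors in (2) are unitary, $S_\Phi(C)=\sum_mS_\Phi(F(\omega^{(m)}))$. Each of these $n^2$ summands has mean $\int S_\Phi(F)\,d\mu$. This integral converges absolutely because $F$ is integrable and $\Phi$ grows at most linearly. ∎

*Proof of Lemma 2.* First, consider a single tap, $F(\omega)=Me^{\jmath k\cdot\omega}$. Summing the roots of unity in (3) gives
$$
[C]_{p,q}=\begin{cases}e^{\jmath(k-p+q)\cdot\theta}M,& q\equiv p-k \pmod n,\\0,&\text{otherwise,}\end{cases}
\qquad
[T]_{p,q}=\begin{cases}M,&q=p-k,\\0,&\text{otherwise.}\end{cases}
$$
If $p-k\in\Lambda$, block row $p$ of $C-T$ vanishes. There are at most $n|k|$ other values of $p$. For each of them, the block row consists of one unimodular multiple of $M$ and zeros. The triangle inequality gives $\|C-T\|_*\le n|k|\,\|M\|_*$. Since $C$ and $T$ are linear in the generating function, every trigonometric polynomial $P$ satisfies
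$$
\|C_\theta(P)-T(P)\|_*\le n\sum_k|k|\,\|P_k\|_*\qquad\text{for all }n\text{ and }\theta. \tag{9}
$$
In particular, $\delta_n(P)\to0$.

Second, every integrable $G$ satisfies
$$
\delta_n(G)\overset{(a)}{=}\frac1{n^2}\,\mathbb E\,\big\|C_\theta(G)-\mathbb E\,C_\theta(G)\big\|_*
\overset{(b)}{\le}\frac2{n^2}\,\mathbb E\,\|C_\theta(G)\|_*
\overset{(c)}{=}2\|G\|_{L^1},
$$
where $(a)$ is the first identity in (4), $(b)$ is the triangle inequality, and $(c)$ is the second identity in (4) with $\Phi(x)=x$. Consequently,
$$
\delta_n(F)\le\delta_n(P)+\delta_n(F-P)\le\delta_n(P)+2\|F-P\|_{L^1}.
$$
Thus $\limsup_n\delta_n(F)\le2\|F-P\|_{L^1}$, which can be made arbitrarily small by the choice of $P$. ∎

### 6.2 Proof of Theorem 1

*Proof.* Fix $\varepsilon>0$, and choose $\eta>0$ such that $|\Phi(x)-\Phi(y)|\le\varepsilon$ whenever $|x-y|\le\eta$. Cutting the interval between $x$ and $y$ into at most $1+|x-y|/\eta$ pieces of length at most $\eta$ gives, with $L=\varepsilon/\eta$,
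$$
|\Phi(x)-\Phi(y)|\le\varepsilon+L|x-y|,\qquad x,y\ge0. \tag{10}
$$
In particular, $\Phi$ grows at most linearly. Therefore
$$
\begin{aligned}
\Big|\frac1{n^2}S_\Phi(T)-\int S_\Phi(F)\,d\mu\Big|
&\overset{(a)}{=}\frac1{n^2}\Big|\mathbb E\sum_j\big(\Phi(\sigma_j(T))-\Phi(\sigma_j(C))\big)\Big|\\
&\overset{(b)}{\le}\min\{r,s\}\,\varepsilon+L\,\delta_n(F),
\end{aligned} \tag{11}
$$
where $(a)$ is Lemma 1, and $(b)$ is (10) followed by Lemma 3. By Lemma 2, letting $n\to\infty$ and then $\varepsilon\to0$ proves the limit formula.

For a finite filter, the function (5) satisfies (1) by the orthonormality of the exponentials. ∎

### 6.3 Proof of Theorem 2

*Proof.* Lemma 3 and (9) give (6). An $L$-Lipschitz function satisfies (10) with $\varepsilon=0$, and $\delta_n(F)\le c/n$ by (9). Hence (11) gives (7).

For equality, take $r=s=1$ and $F(\omega)=e^{\jmath\omega_1}$, so that $c=1$. The layer translates the image by one pixel, and $T$ has $n^2-n$ singular values equal to 1 and $n$ equal to 0. All singular values of $F(\omega)$ and of $C_\theta(F)$ equal 1. Thus (6) is an equality, and so is (7) for $\Phi(x)=x$. ∎

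**Remark 2.** In this example the limiting quantile function is identically 1, while $T$ is singular for every $n$. So the $O(1/n)$ bound on each individual singular value stated in Theorem 3 of Yi (2020) cannot hold without further hypotheses. The distribution theorem is unaffected.

## 7 Extensions and Discussions

### 7.1 Comparison with Earlier Proofs

Our proof shares four ingredients with the standard circulant proof for integrable functions: the DFT, a boundary count, a perturbation inequality, and the density of trigonometric polynomials. Lemma 1 replaces the remaining steps.

| Step in the standard proof | In the present proof |
|---|---|
| Convergence of the circulant distributions, by Riemann sums | An identity, valid for every $n$ and every integrable $F$ |
| A separately proved bound $\lVert T(F)\rVert_*\le \mathrm{const}\cdot n^2\lVert F\rVert_{L^1}$ (see Serra-Capizzano and Tilli, 2002) | The triangle inequality $\lVert\mathbb E\,C\rVert_*\le\mathbb E\lVert C\rVert_*$ |
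| Convergence of $\int S_\Phi(P)\,d\mu$ as $P\to F$ | Not needed |
| Transfer of the distribution formula from $P$ to $F$, usually by approximating classes of sequences | Not needed, since density is applied only to the seminorms $\delta_n$ |

The convexity proof of Camper and Mitkovski (2024) uses two Berezin–Lieb inequalities, convergence of Berezin transforms (here, Fejér means), a uniform integrability argument, and approximation of the test function by differences of convex functions. It is stated for real scalar functions that are bounded or nonnegative. To yield Theorem 1, it would also have to be extended to matrix-valued functions that are neither. None of these steps occurs above.

### 7.2 Higher Dimensional Convolution

For a box $\Lambda$ with sides $n_1,\dots,n_d$, put $N=\prod_in_i$. Draw $\theta$ uniformly from $[-\pi,\pi)^d$, use the grid $\theta+2\pi(m_1/n_1,\dots,m_d/n_d)$, and normalize $U$ by $N^{-1/2}$. At most $N\sum_i|k_i|/n_i$ points $p\in\Lambda$ have $p-k\notin\Lambda$. With this count, and with $N$ in place of $n^2$, the same proof gives Theorem 1 as $\min_in_i\to\infty$.

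### 7.3 Hermitian Generating Functions

If $r=s$ and $F$ is Hermitian, then (2) is a unitary similarity, so Lemma 1 holds with eigenvalues in place of singular values. Using (8) in place of Lemma 3 then proves Szegő's eigenvalue theorem for every integrable Hermitian $F$ and every uniformly continuous $\Phi$ on $\mathbb R$.

## References

F. Avram (1988). On bilinear forms in Gaussian random variables and Toeplitz matrices. *Probab. Theory Related Fields* 79, 37–45.

F. A. Berezin (1972). Covariant and contravariant symbols of operators. *Math. USSR Izv.* 6, 1117–1151.

T. Camper and M. Mitkovski (2024). A semi-classical Szegő-type limit theorem for Toeplitz operators. arXiv:2411.19298.

C. Garoni and S. Serra-Capizzano (2017). *Generalized Locally Toeplitz Sequences: Theory and Applications*, Vol. I. Springer.

R. M. Gray (2006). Toeplitz and circulant matrices: a review. *Found. Trends Commun. Inf. Theory* 2(3), 155–239.

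U. Grenander and G. Szegő (1958). *Toeplitz Forms and Their Applications*. University of California Press.

C.-K. Li and R. Mathias (1999). The Lidskii–Mirsky–Wielandt theorem: additive and multiplicative versions. *Numer. Math.* 81, 377–413.

C. Lin, F. H. Zong and D. M. Ceperley (2001). Twist-averaged boundary conditions in continuum quantum Monte Carlo algorithms. *Phys. Rev. E* 64, 016702.

N. Miheisi and R. O'Loughlin (2024). Szegő limit theorem for truncated Toeplitz operators. arXiv:2404.03087.

L. Mirsky (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11, 50–59.

S. V. Parter (1986). On the distribution of the singular values of Toeplitz matrices. *Linear Algebra Appl.* 80, 115–130.

H. Sedghi, V. Gupta and P. M. Long (2019). The singular values of convolutional layers. *ICLR*.

S. Serra-Capizzano and P. Tilli (2002). On unitarily invariant norms of matrix-valued linear positive operators. *J. Inequal. Appl.* 7, 309–330.

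E. Strouse, D. Timotin and M. Zarrabi (2017). A Szegő type theorem for truncated Toeplitz operators. *J. Approx. Theory* 220, 12–29.

P. Tilli (1998). A note on the spectral distribution of Toeplitz matrices. *Linear Multilinear Algebra* 45, 147–159.

X. Yi (2020). Asymptotic singular value distribution of linear convolutional layers. arXiv:2006.07117.

N. L. Zamarashkin and E. E. Tyrtyshnikov (1997). Distribution of eigenvalues and singular values of Toeplitz matrices under weakened conditions on the generating function. *Sb. Math.* 188(8), 1191–1201.
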